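# Compressed Communication that Preserves Adaptivity: Characterization and Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback makes compressed gradients add up to nearly the right sum. An adaptive optimizer also squares them, and existing convergence theorems do not say what becomes of its preconditioner. In this paper, we determine which compressors leave an adaptive optimizer unchanged. In the small-batch limit, the compressed and full-precision trajectories coincide on every problem if and only if message and residual are orthogonal for every quadratic statistic that the optimizer stores. For Adam, the deterministic compressors with this property are exactly the sparsifiers. Truncated SVD has it for Shampoo. Scaled sign compression turns Adam into momentum SGD with one adaptive step size per block. For two-way top-$k$ compression in dimension $d$, under a symmetry condition on the noise, Adam is preserved exactly when $d/k=o(1/(1-\beta_2))$. Finally, sparsified Adam keeps the coordinate-wise adaptive rate on non-convex problems, whereas scaled sign can need $\Omega(d)$ times more iterations than top-1.

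## 1 Introduction

Large models are trained with adaptive optimizers such as Adam [2], usually on many machines. Gradient compression with error feedback [3–5] lowers the cost of communication. The simplest way to combine the two is to compress inside the communication layer and pass the result to an unmodified optimizer.

Zhong et al. [1] took this approach in CLAN. They pretrained BERT with top-$k$ compression at density 0.1% in both directions and matched the uncompressed loss curve. Their rate, however, requires the relative squared compression error to be $\mathcal O(1/T)$, which excludes every fixed compression ratio.

Other evidence is mixed. Tang et al. [7] found that 1-bit compression with error feedback slows Adam, and attributed this to squared residuals that fail to cancel in the second moment. Modoranu et al. [8] observed on a two-dimensional example that top-$k$ with error feedback retraces Adam's path.

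Later convergence theorems [8–10] allow fixed compression, but they describe a compressor only through its contraction factor. They therefore cannot separate top-$k$ from scaled sign, and they do not show that the advantage over SGD survives.

We therefore ask: *after compression, is the optimizer still the one we chose?* We make three contributions.

1. We characterize the compressors that preserve the trajectory, for a class of optimizers containing Adam, blockwise Adam, Shampoo and full-matrix preconditioning (Theorem 2).
2. We show that $1/(1-\beta_2)$ is the critical compression ratio for Adam with the two-way top-$k$ protocol of [1]. The bounds depend on dimension only through $d/k$ (Corollary 3).
3. We prove a coordinate-wise adaptive rate whose leading term is independent of the sparsification level. Two compressors with the same contraction factor can differ by a factor $\Omega(d)$ in iterations (Theorems 3 and 4).

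## 2 Related Work

### 2.1 Communication Architecture

Algorithm 1 is the parameter-server protocol of [1, 6], with $n$ workers and a compressor $\mathcal C$. Residuals start at zero.

> **Algorithm 1: Two-way compression with error feedback**
>
> **Worker $i$:** set $q_{t,i}=g_{t,i}+e_{t,i}$, push $y_{t,i}=\mathcal C(q_{t,i})$, and keep $e_{t+1,i}=q_{t,i}-y_{t,i}$.
>
> **Server:** set $\tilde q_t=\tilde e_t+\frac1n\sum_i y_{t,i}$, broadcast $p_t=\mathcal C(\tilde q_t)$, and keep $\tilde e_{t+1}=\tilde q_t-p_t$.

With $g_t=\frac1n\sum_i g_{t,i}$ and $\hat e_t=\tilde e_t+\frac1n\sum_i e_{t,i}$, we have
$$p_t=g_t+\hat e_t-\hat e_{t+1},\qquad \hat e_1=0. \tag{1}$$
We also study *one-stage* error feedback,
$$q_t=g_t+e_t,\qquad p_t=\mathcal C(q_t),\qquad e_{t+1}=q_t-p_t,\qquad e_1=0. \tag{2}$$
Algorithm 1 reduces to (2) when $n=1$ and $\mathcal C$ is idempotent. It also does so for every $n$ when all parties share a mask or projection in each round.

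### 2.2 Adaptive Gradient Methods

Split the $d$ coordinates into $B$ blocks of sizes $d_b\le d_0$. Put $h=1-\beta_2\in(0,\frac12]$. For a sequence $y$, define
$$V_{t,b}[y]=h\sum_{s\le t}\beta_2^{t-s}y_{s,b}y_{s,b}^\top .$$

> **Algorithm 2: Adaptive update**
>
> Set $m_t=\beta_1m_{t-1}+(1-\beta_1)p_t$, where $m_0=0$ and $\beta_1\in[0,1)$ is fixed.
>
> For each block, set $x_{t+1,b}=x_{t,b}-\eta_tD(V_{t,b}[p])\,m_{t,b}$.

The preconditioner $D(V)$ depends on $V$ through a linear statistic $\Pi V$, which is all that the optimizer stores. Both maps may depend on the block. In the Shampoo row below, a block $z$ is viewed as a matrix $Z$.

| Optimizer | $\Pi(zz^\top)$ | $D(V)$ |
|---|---|---|
| Adam ($d_b=1$) | $z^2$ | $(\sqrt V+\epsilon)^{-1}$ |
| Blockwise Adam [13] | $\Vert z\Vert^2$ | $(\sqrt{\operatorname{tr}V/d_b}+\epsilon)^{-1}I$ |
| Shampoo [14] | $(ZZ^\top,Z^\top Z)$ | $(A_1+\epsilon I)^{-1/4}\otimes(A_2+\epsilon I)^{-1/4}$, where $\Pi V=(A_1,A_2)$ |
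| Full-matrix | $zz^\top$ | $(V+\epsilon I)^{-1/2}$ |

Malladi et al. [11] identified the small-batch scaling under which RMSprop and Adam have diffusion limits. We use it with fixed $\beta_1$. Jiang et al. [12] and Xie et al. [13] proved $\ell_1$ rates for uncompressed adaptive methods, and [12] separated AdaGrad from SGD by a factor $d$. The instance in Theorem 4 is modeled on that separation.

### 2.3 Gradient Compression

The closest convergence results are those for Comp-AMS [9] and MicroAdam [8]. Both analyses use AMSGrad normalization, and their leading constants grow with the compression ratio and with $1/\epsilon$. CD-Adam [10] changes the feedback mechanism, while 1-bit Adam [7] freezes the preconditioner. Low-rank compression has been paired with Adam [15, 16], and sign compression with Muon [18]. Diffusion models of unbiased and sign compression appear in [17]. To our knowledge, no earlier work characterizes when compression preserves the optimizer.

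## 3 Adaptive Gradient Methods with Matched Compression

### 3.1 Error Feedback

Write $\Pi(a,a')=\frac12\Pi(aa'^\top+a'a^\top)$. Squaring $p_t+e_{t+1}=g_t+e_t$ gives, in each block,
$$\Pi(p_t,p_t)-\Pi(g_t,g_t)=\Pi(e_t,e_t)-\Pi(e_{t+1},e_{t+1})+2\Pi(e_t,g_t)-2\Pi(p_t,e_{t+1}). \tag{3}$$
The first two terms on the right telescope. The third is nearly centered when noise dominates the gradient, since $e_t$ is known before $g_t$ is drawn. Only the fourth can bias the preconditioner.

For a coordinate that is either sent exactly or withheld, the fourth term vanishes. This is the mechanism of Wald's second identity: a stopped sum of centered noise has the same expected square as the sum of its squared increments.

### 3.2 Matched Compressors

Compressors are measurable and may use fresh randomness at each call.

**Definition 1** [5]. $\mathcal C$ is *$\delta$-approximate*, for $\delta\in(0,1]$, if $\|\mathcal C(z)-z\|^2\le(1-\delta)\|z\|^2$ almost surely for every $z$. It is *$\delta$-approximate in mean* if this holds in expectation.

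**Definition 2.** Let
$$\phi(z)=\big(\mathbb E\,\Pi(\mathcal C(z)_b,\;z_b-\mathcal C(z)_b)\big)_{b\le B}.$$
$\mathcal C$ is *matched* to the optimizer if $\phi\equiv0$. It is *strictly matched* if the same equalities hold almost surely, without the expectation.

The condition is easy to read for each optimizer.

- **Adam.** Strict matching means $\mathcal C(z)_j\in\{0,z_j\}$ for all $j$. We call such a compressor a *sparsifier*.
- **Blockwise Adam.** Scaled sign, $\mathcal C(z)_b=\|z_b\|_1\operatorname{sign}(z_b)/d_b$ with $\operatorname{sign}(0)=1$, is strictly matched. Indeed, $\langle\mathcal C(z)_b,z_b\rangle=\|\mathcal C(z)_b\|^2$.
- **Shampoo.** Truncated SVD is strictly matched, because the kept and discarded singular vectors are orthogonal on both sides.
- **Full-matrix.** Strict matching forces each block to be sent whole or withheld.

A randomized quantizer can also be matched to Adam. If $|z_j|$ lies between consecutive levels $0<a<a'$, round its magnitude up with the probability $\pi$ that solves $\pi a'(a'-|z_j|)=(1-\pi)a(|z_j|-a)$. This differs from unbiased rounding.

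### 3.3 Trajectory Analysis

#### 3.3.1 Assumptions

Fix $K\ge1$. Matrix norms are Frobenius norms. Let $\mathcal F_t$ contain all randomness through iteration $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$.

**Assumption 1 (Preconditioner).** The linear map $\Pi$ has norm at most $K$, and $\Pi M=0$ implies $\operatorname{tr}M=0$. Each $D(V)$ is positive definite, and $\|D(0)\|\le K$. For $V,V'\succeq0$:

- (a) $D(V)=D(V')$ implies $\Pi V=\Pi V'$.
- (b) $V'\succeq\beta V$ with $\beta\in(0,1]$ implies $\beta D(V')\preceq D(V)$.
- (c) $\min\{1,\sqrt{\operatorname{tr}V}+\sqrt{\operatorname{tr}V'}\}\,\|D(V)-D(V')\|\le K\|\Pi(V-V')\|$.

All four optimizers above satisfy this assumption for every $\epsilon>0$ and a suitable $K$ (Appendix A.1).

**Assumption 2 (Stochastic gradients).** Each mini-batch defines an $\mathcal F_t$-measurable map $x\mapsto g_{t,i}(x)$ such that
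$$\|g_{t,i}(x)_b\|\le K,\qquad \mathbb E_tg_{t,i}(x)=\nabla F(x),\qquad \mathbb E_t\|g_{t,i}(x)-g_{t,i}(x')\|^2\le K^2\|x-x'\|^2 .$$
The noise may be skewed, correlated across coordinates, and dependent on the past.

**Assumption 3 (Small-batch scaling).** We have $F=\sqrt h\,f$, where $\|\nabla_bf\|\le K$ and $\nabla f$ is $K$-Lipschitz. The horizon satisfies $T\le K/h$. The learning rates are $\eta_t=\sqrt h\,\gamma_t$, where the $\gamma_t$ are deterministic and $|\gamma_1|+\sum_t|\gamma_{t+1}-\gamma_t|\le K$.

This is the square-root scaling of [11], in units where the noise has size one. Over this horizon, drift and noise can each move every block a constant distance. The schedule can absorb Adam's bias correction as in [2, Section 2].

The next assumption is needed only when workers choose their own masks.

**Assumption 4 (Nearly symmetric signs).** Given $\mathcal F_{t-1}$, the $n$ gradients at $x$ are independent with a law $\nu_x$. Let $\bar\nu_x$ be obtained from $\nu_x$ by multiplying the coordinates by independent uniform signs. Then
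$$\kappa(x):=\mathrm{KL}(\nu_x\,\|\,\bar\nu_x)\le K\big(\|\nabla F(x)\|^2+hd\big).$$

This holds for independent symmetric noise coordinates with Fisher information at most $K$ (Appendix A.1). The term $hd$ leaves room for some dependence.

#### 3.3.2 Main Results

Let $x'_t$ be the full-precision run, which feeds $g'_t=\frac1n\sum_ig_{t,i}(x'_t)$ to Algorithm 2. It uses the same initial point and mini-batches as the compressed run $x_t$. Define
$$\mathrm{dist}=\frac1B\sum_b\mathbb E\max_{t\le T+1}\|x_{t,b}-x'_{t,b}\|^2 .$$
Assumptions 1–3 hold throughout this subsection. Unless stated otherwise, $C$ depends only on $K$, $d_0$ and $\beta_1$. We begin with a general bound whose coefficients depend on the protocol.

**Theorem 1.** *For any protocol satisfying (1) with $p_t$ measurable with respect to $\mathcal F_t$,*
$$\mathrm{dist}\le C(h+R+S),$$
*where*
$$R=\frac hB\sum_b\mathbb E\max_{t\le T+1}\|\hat e_{t,b}\|^2,\qquad S=\max_{t\le T}\frac1B\sum_b\mathbb E\big\|\Pi(V_{t,b}[p]-V_{t,b}[g])\big\| .$$

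Now fix the dimension and the optimizer. Call a compressor *transparent* if, under (2) and for every admissible $K$, the supremum of $\mathrm{dist}$ over all problems satisfying Assumptions 2 and 3 tends to zero as $h\to0$.

**Theorem 2.** *A $\delta$-approximate compressor is transparent if and only if it is matched. In particular, a deterministic $\delta$-approximate compressor is transparent for Adam if and only if it is a sparsifier.*

Thus top-1 is transparent for Adam, while deterministic rounding to any fixed relative precision is not. Truncated SVD is transparent for Shampoo but not for Adam. The following corollary quantifies how much compression is allowed.

**Corollary 1.** *Use (2) with a strictly matched compressor that is $\delta$-approximate in mean. If $h\le\delta$, then*
$$\mathrm{dist}\le C\sqrt{(1-\beta_2)/\delta}.$$

We can also identify the optimizer that results from combining Adam with scaled sign.

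**Corollary 2.** *Run coordinate-wise Adam with (2) and blockwise scaled sign, and let $h\le1/d_0$. Measured against full-precision **blockwise** Adam, $\mathrm{dist}\le C\sqrt h$.*

Two-way compression is harder. The server receives delayed messages selected by their size, so its input need not be conditionally centered. We control this input through the information carried by its signs.

**Corollary 3.** *Run Adam with Algorithm 1 and top-$k$, breaking ties by index. Let the constants depend also on $n$ and $\epsilon$.*

*(i) Under Assumption 4, if $hd/k\le1$, then $\mathrm{dist}\le C(hd/k)^{1/8}$.*

*(ii) If $d/k\ge C$, some problem satisfying Assumptions 2–4 has $\mathrm{dist}\ge C^{-1}\min\{1,hd/k\}$. This holds for every protocol with $k$-sparse outputs.*

Hence, as $\beta_2\to1$, two-way top-$k$ preserves Adam on all these problems exactly when $(1-\beta_2)d/k\to0$.

### 3.4 Convergence Analysis

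We now drop Assumptions 2 and 3 and consider horizons much longer than $1/h$.

**Assumption 5 (Coordinate-wise smoothness and variance).** We have $F(x_1)-\inf F\le\Delta$ and
$$|F(x')-F(x)-\langle\nabla F(x),x'-x\rangle|\le\tfrac12\sum_jL_j(x'_j-x_j)^2 .$$
Given the past, worker gradients are independent and unbiased. Their $j$th entries are bounded by $K$ in absolute value and have variance at most $\sigma_j^2$.

Let $T\to\infty$ with $hT\to\infty$ and $h\sqrt T\to0$, for example with $h=T^{-3/4}$. The quantities $d,n,K,L,\sigma,\Delta,\delta,\beta_1,\epsilon$ are fixed. Error terms are uniform over problems with these parameters. The index $o$ is uniform on $\{1,\dots,T\}$.

**Theorem 3.** *Under Assumption 5, run Adam with $\eta=\sqrt{2\Delta/(\|L\|_1T)}$. Use either (2) with a $\delta$-approximate sparsifier, or Algorithm 1 with top-$k$ under Assumption 4. Then*
$$\big(\mathbb E\|\nabla F(x_o)\|_1\big)^2\le(1+o(1))\Big(\frac{\|\sigma\|_1}{\sqrt n}+d\epsilon\Big)\sqrt{\frac{2\Delta\|L\|_1}{T}} .$$

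The leading term has the coordinate-wise form known for uncompressed methods [12, 13]. It contains no compression factor, gradient bound or inverse power of $\epsilon$. The batch size need not grow.

**Theorem 4.** *Let $d\ge2$ and $n=1$. Run Adam with (2), scaled sign on the whole vector, and $\eta=\gamma/\sqrt T$ for any fixed $\gamma>0$. For every large $T$, there is a convex problem satisfying Assumption 5 with $K=\Delta=2$, $\|L\|_1\le2$ and $\|\sigma\|_1=1$, on which*
$$\big(\mathbb E\|\nabla F(x_o)\|_1\big)^2\ge\Big(\frac23-o(1)\Big)\sqrt{\frac{d-1}{T}} .$$

On the same class, top-1 with $\epsilon\le1/d$ achieves $(4\sqrt2+o(1))/\sqrt T$. Both compressors are $1/d$-approximate, yet scaled sign needs $\Omega(d)$ times more iterations in the worst case.

## 4 Conclusion

We characterized the compressors that preserve an adaptive optimizer and located the critical sparsity for Adam. The difference between matched and unmatched compression can be a factor of the dimension in iteration complexity.

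The results have limits. The trajectory bounds concern noise-dominated training, and their constants grow with $hT$. The rates in Section 3.4 are asymptotic. We do not know how far Assumption 4 can be weakened. Our estimates of $R$ and $S$ do not use the form of the parameter update, so they apply to CLAN, but Theorem 1 does not cover CLAN's additional layer normalization of the update.

## A Proof

A star denotes a maximum over time, as in $a_*=\max_{t\le T+1}\|a_t\|$. We use Davis's inequality [20]: a real martingale starting at zero satisfies
$$\mathbb E\max_t|M_t|\le C\,\mathbb E\Big(\sum_t(M_t-M_{t-1})^2\Big)^{1/2}$$
with a universal constant.

### A.1 Preliminaries

**The examples satisfy Assumption 1.** Each statistic determines the trace. Condition (b) follows from operator monotonicity of $A\mapsto A^r$ for $0<r\le1$, and from monotonicity of tensor products of positive matrices. For the two Adam variants, (c) follows from $|\sqrt v-\sqrt{v'}|=|v-v'|/(\sqrt v+\sqrt{v'})$. For the other two, inverse powers are Lipschitz on $\{A\succeq\epsilon I\}$.

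Condition (a) needs comment only for Shampoo. Equal tensor products give $A_1'+\epsilon I=c(A_1+\epsilon I)$ and $A_2'+\epsilon I=c^{-1}(A_2+\epsilon I)$ for some $c>0$. The equalities $\operatorname{tr}A_1=\operatorname{tr}A_2$ and $\operatorname{tr}A_1'=\operatorname{tr}A_2'$ force $c=1$.

**The example for Assumption 4.** Let $\psi$ be an even density with Fisher information $I=4\int((\sqrt\psi)')^2$, and put $\psi_\pm=\psi(\cdot\mp\mu)$. Bounding KL by $\chi^2$ gives
$$\mathrm{KL}\Big(\psi_+\,\Big\|\,\frac{\psi_++\psi_-}2\Big)\le\frac12\int\frac{(\psi_+-\psi_-)^2}{\psi_++\psi_-}\le\int(\sqrt{\psi_+}-\sqrt{\psi_-})^2\le I\mu^2 .$$
These bounds add over independent coordinates.

**Lemma 1.** *In each block, $\|D(V)\|\le K$, and the following hold.*

*(i) $\|D(V)-D(V')\|^2\le C\|\Pi(V-V')\|$.*

*(ii) If $\|y_s\|,\|y'_s\|\le K$, then $\|D(V_t[y])-D(V_t[y'])\|^2\le Ch\sum_{s\le t}\|y_s-y'_s\|^2$.*

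*(iii) For every sequence $y$, $\sum_{t\le T}\|D(V_t[y])-D(V_{t-1}[y])\|\le C(1+hT)$.*

*Proof.* Condition (b) gives $D(V)\preceq D(0)$. Put $a=\sqrt{\operatorname{tr}V}+\sqrt{\operatorname{tr}V'}$ and $u=\|\Pi(V-V')\|$, so that $u\le Ka^2$. By (c), the left side of (i) is at most $2K^2u$ if $a\ge1$. It is at most $K^2u^2/a^2\le K^3u$ if $0<a<1$.

For (ii), Cauchy–Schwarz gives $\|V_t[y]-V_t[y']\|\le a\,(h\sum_s\|y_s-y'_s\|^2)^{1/2}$, and $a\le2K$. Now apply (c).

For (iii), write $D_t=D(V_t[y])$. By (b), $D_{t-1}-\beta_2D_t\succeq0$. Hence
$$\|D_t-D_{t-1}\|\le\operatorname{tr}(D_{t-1}-\beta_2D_t)+h\operatorname{tr}D_t=\operatorname{tr}D_{t-1}-\operatorname{tr}D_t+2h\operatorname{tr}D_t .$$
Sum over $t$. ∎

**Lemma 2.** *Let $T\le K/h$ and $a_1=0$. Suppose that $y_t$ and $a_{t+1}$ are $\mathcal F_t$-measurable, with*
$$\|y_t\|\le K,\qquad\|\mathbb E_ty_t\|\le K\sqrt h,\qquad\|a_{t+1}\|\le\|a_t+y_t\| .$$
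*Then, for deterministic weights $w_t\in[0,1]$,*
$$\mathbb E\Big\|\sum_{t\le T}w_t\Pi(a_t,y_t)\Big\|^2\le C\sum_{t\le T}\mathbb E\|a_t\|^2, \tag{4}$$
$$\mathbb Ea_*^4\le C\sum_{t\le T}(1+\mathbb E\|a_t\|^2)\le Ch^{-2}. \tag{5}$$

*Proof.* Split $y_t$ into its conditional mean and a martingale difference. Cauchy–Schwarz for the first part and orthogonality for the second give (4).

Put $N=\sum_{t\le T}\|a_t\|^2$, and sum the inequalities
$$\|a_{t+1}\|^4\le\|a_t\|^4+4\|a_t\|^2\langle a_t,y_t\rangle+C(1+\|a_t\|^2).$$
The conditional means of the middle terms contribute at most $C\sqrt h\sum_t\|a_t\|^3\le Ca_*^2\sqrt N$. By Davis's inequality, the martingale part has expected maximum at most $C\,\mathbb E[a_*^2\sqrt N]$. Young's inequality now gives
$$\mathbb Ea_*^4\le\tfrac12\mathbb Ea_*^4+C(T+\mathbb EN).$$
Since $a_*\le KT$, we may rearrange. Finally, $\mathbb E\|a_{t+1}\|^2\le(1+h)\mathbb E\|a_t\|^2+2K^2$, so $\mathbb E\|a_t\|^2\le C/h$. ∎

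We also record a consequence of summation by parts. If $W_1=0$, then
$$\Big\|h\sum_{s\le t}\beta_2^{t-s}(W_s-W_{s+1})\Big\|\le2hW_* . \tag{6}$$

### A.2 Proof of Theorem 1

We use a preconditioned version of the virtual iterate of [4, 5]. Let $D_t$ be block diagonal with blocks $D(V_{t,b}[p])$. Set $\eta_0=\eta_1$ and
$$P_t=\eta_tD_t,\qquad u_t=\hat e_t+\frac{\beta_1}{1-\beta_1}m_{t-1},\qquad\tilde x_t=x_t-P_{t-1}u_t .$$
By (1), $m_t=g_t+u_t-u_{t+1}$. Therefore
$$\tilde x_{t+1}=\tilde x_t-P_{t-1}g_t-(P_t-P_{t-1})(g_t+u_t). \tag{7}$$
We have $u_{*,b}\le C(1+\hat e_{*,b})$. By Lemma 1, each block of $P_t$ has norm and total variation at most $C\sqrt h$. Summing (7) gives
$$\Big\|x_{t+1,b}-x_{1,b}+\sqrt h\sum_{s\le t}\gamma_{s-1}D_{s-1,b}\,g_{s,b}\Big\|\le C\sqrt h\,(1+\hat e_{*,b}). \tag{8}$$
The same holds for the full-precision run with $\hat e=0$.

Define
$$\xi_s=D_{s-1}g_s-D'_{s-1}g'_s,\qquad\Lambda_s=\|D_{s-1}-D'_{s-1}\|^2+\|x_s-x'_s\|^2 .$$
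Writing $\xi_s=(D_{s-1}-D'_{s-1})g_s+D'_{s-1}(g_s-g'_s)$, we obtain
$$\mathbb E_s\|\xi_s\|^2\le C\Lambda_s,\qquad\|\mathbb E_s\xi_s\|^2\le Ch\Lambda_s .$$
Let $U_t=\sum_b\mathbb E\max_{s\le t}\|x_{s,b}-x'_{s,b}\|^2$. Subtract the two representations in (8). Apply Doob's inequality in each block to the martingale part, and Cauchy–Schwarz to the conditional means. Since $hT\le K$,
$$U_{t+1}\le CB(h+R)+Ch\sum_{s\le t}\mathbb E\Lambda_s .$$
Compare $D(V[p])$ with $D(V[g])$ by Lemma 1(i), and $D(V[g])$ with $D(V[g'])$ by Lemma 1(ii). This gives $\mathbb E\Lambda_s\le CBS+CU_s$. The discrete Gronwall inequality completes the proof. ∎

### A.3 Proof of Theorem 2

Here constants may depend on the dimension and the compressor. Put $\lambda=\sqrt{1-\delta}$.

**Sufficiency.** Since $\|e_{t+1}\|\le\lambda(\|e_t\|+K\sqrt B)$, residuals and messages are bounded. Thus $R=\mathcal O(h)$. Matching makes $\Pi(p_t,e_{t+1})$ a bounded martingale difference. Equations (3), (4) and (6) give $S=\mathcal O(\sqrt h)$, and Theorem 1 applies.

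**Necessity.** Suppose that $\phi\not\equiv0$. We first find a centered impulse whose statistic is distorted, and then repeat it.

Let $\mathcal R(z)=z-\mathcal C(z)$, iterated with independent randomness, and define
$$\Phi(z)=\sum_{l\ge0}\mathbb E\,\phi(\mathcal R^lz).$$
Contraction gives $\|\Phi(z)\|\le C\|z\|^2$. Because $\phi(z)=\Phi(z)-\mathbb E\Phi(\mathcal Rz)$, some $z$ has $\Phi(z)\ne0$.

Let $Z=z$ with probability $a$, and $Z=-az/(1-a)$ otherwise. Then $\mathbb EZ=0$, and $\mathbb E\Phi(Z)=a\Phi(z)+\mathcal O(a^2)\ne0$ for small $a$. Mix in the uniform law on the signed basis vectors with a sufficiently small weight. We obtain a centered law with finitely many atoms $z_l$, probabilities $\pi_l$, covariance $\Sigma\succ0$, and $\mathbb E\Phi(Z)\ne0$.

Take $F=0$, $\gamma_t=1$ and $T=\lfloor1/h\rfloor$. Divide time into cycles of length $M$. At the first step of a cycle, set
$$g_t=z_l-e_t\quad\text{with probability}\quad\pi_l\,(1+z_l^\top\Sigma^{-1}e_t).$$
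At all other steps, set $g_t=0$. These gradients do not depend on $x$, so $g'_t=g_t$.

Each cycle begins with $q_t$ equal to an atom, so it leaves a residual of size $\mathcal O(\lambda^M)$. For large $M$, the displayed numbers are therefore probabilities. They give $\mathbb E_tq_t=e_t$, hence $\mathbb E_tg_t=0$. They also give $\mathbb E_tg_tg_t^\top\succeq\Sigma/2$. Assumption 2 holds.

Over each cycle,
$$\sum_s\mathbb E\phi(q_s)=\mathbb E\Phi(Z)+\mathcal O(\lambda^M).$$
Let $\zeta$ be the unit vector in the direction of $\mathbb E\Phi(Z)$. Fix $M$ so large that the $\zeta$-component of every such sum is at least some $c_0>0$. By (3) and (6), with all blocks taken together,
$$\big\langle\zeta,\mathbb E\,\Pi(V_t[g]-V_t[p])\big\rangle=2h\sum_{s\le t}\beta_2^{t-s}\langle\zeta,\mathbb E\phi(q_s)\rangle+\mathcal O(h).$$
The weights are at least $1/4$ and vary by $\mathcal O(h)$ within a cycle. So the right side is at least some $c_1>0$ for $T/2\le t\le T$ and small $h$.

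The matrices are bounded. Hence $\|\Pi(V_t[g]-V_t[p])\|\ge c_1/2$ with probability bounded away from zero. On the compact set of bounded pairs with this separation, $\|D(V)-D(V')\|$ is continuous by Lemma 1(i) and positive by Assumption 1(a). Consequently,
$$\mathbb E\|D_t-D'_t\|^2\ge c_2>0\qquad(T/2\le t\le T).$$

Finally, (8) gives
$$x_{T+1}-x'_{T+1}=-\sqrt h\sum_{t\le T}(D_{t-1}-D'_{t-1})g_t+\mathcal O(\sqrt h).$$
The summands are orthogonal in $L^2$. Each of the $T/(2M)-\mathcal O(1)$ cycle starts in the second half contributes at least $hc_2\lambda_{\min}(\Sigma)/2$ to the second moment. Thus $\liminf_{h\to0}\mathrm{dist}>0$. ∎

### A.4 Proofs of Corollaries 1 and 2

Strict matching implies $\langle p_{t,b},e_{t+1,b}\rangle=0$, because $\Pi$ determines the trace. Thus $\|e_{t+1,b}\|\le\|e_{t,b}+g_{t,b}\|$, and Lemma 2 applies in every block. Moreover,
$$\mathbb E\|e_{t+1}\|^2\le(1-\delta)\big[(1+h/2)\,\mathbb E\|e_t\|^2+3K^2B\big].$$
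For $h\le\delta$, this recursion and (5) yield
$$\frac1B\mathbb E\|e_t\|^2\le\frac{6K^2}{\delta},\qquad\frac{h^2}B\sum_b\mathbb Ee_{*,b}^4\le\frac{Ch}{\delta}. \tag{9}$$
Hence $R\le C\sqrt{h/\delta}$. The last term in (3) vanishes, so (4) and (6) give
$$S\le CR+Ch\sqrt{T/\delta}\le C\sqrt{h/\delta}.$$
Theorem 1 proves Corollary 1.

Under scaled sign, $p_{t,j}^2=\|p_{t,b}\|^2/d_b$ for every coordinate $j$ of block $b$. Adam and blockwise Adam therefore produce identical iterates. Scaled sign is $1/d_0$-approximate and strictly matched to blockwise Adam, so Corollary 1 gives Corollary 2. ∎

### A.5 Proof of Corollary 3

Reveal the worker messages one round at a time. Within a round, first reveal all magnitudes $|y_{t,i,j}|$, and then reveal the signs in lexicographic order of $(i,j)$. Let $\theta_{t,i,j}$ be the conditional mean of a sign given everything revealed before it. Zero entries have sign zero here.

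**Lemma 3.** $\displaystyle\mathbb E\sum_{t,i,j}\theta_{t,i,j}^2\le2n\sum_t\mathbb E\kappa(x_t)$.

*Proof.* Let $\mathbb P$ be the law of the gradients in the compressed run. Let $\mathbb Q$ be their law when $\bar\nu_x$ replaces $\nu_x$. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb Q)=n\sum_t\mathbb E\kappa(x_t)$.

Call a random array *symmetric* if its law is invariant under flipping any set of signs. We claim that under $\mathbb Q$, the worker residuals $(e_{t,i,j})_{i,j}$ are symmetric given the earlier messages. This is true initially.

Suppose it holds at time $t$. The earlier messages determine $x_t$. Given these messages, the new gradients are symmetric and independent of the residuals, so $(q_{t,i,j})_{i,j}$ is symmetric. Condition further on its magnitudes. The top-$k$ masks are then fixed, and the nonzero entries have independent fair signs. The messages and the new residuals use disjoint sets of these signs. This proves the claim at time $t+1$. It also shows that every revealed nonzero sign is conditionally fair under $\mathbb Q$.

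Apply data processing to the revealed sequence, use the chain rule, and discard the nonnegative terms for the magnitudes. By Pinsker's inequality, each sign contributes at least $\mathbb E\theta_{t,i,j}^2/2$. ∎

**An identity for two-way compression.** Fix a coordinate and suppress its index. For $i\le n+1$, let
$$r_{t,i}=\tilde e_t+\frac1n\sum_{i'<i}y_{t,i'}$$
be the server's partial sum. Sparsification gives $p_t^2+\tilde e_{t+1}^2=r_{t,n+1}^2$ and $y_{t,i}^2+e_{t+1,i}^2=(g_{t,i}+e_{t,i})^2$. Expanding these squares,
$$p_t^2-g_t^2=W_t-W_{t+1}+J_t+\frac2n\sum_ir_{t,i}\,y_{t,i}, \tag{10}$$
where
$$W_t=\tilde e_t^2+\frac1{n^2}\sum_ie_{t,i}^2,\qquad J_t=\frac1{n^2}\Big(2\sum_ie_{t,i}g_{t,i}-\sum_{i\ne i'}g_{t,i}g_{t,i'}\Big).$$

**Upper bound.** Put $\rho=hd/k$. For coordinate-indexed variables, write $|X|_a=(\frac1d\sum_j\mathbb E|X_j|^a)^{1/a}$. Stars now include a maximum over $i$.

The bounds (9) apply to each worker with $\delta=k/d$. In particular, $|\sqrt h\,e_*|_4\le C\rho^{1/4}$. For $i\ne i'$, the product $g_{t,i}g_{t,i'}$ is bounded and has conditional mean $\mathcal O(h)$. Together with (4), this gives, for deterministic $w_t\in[0,1]$,
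$$\Big|h\sum_tw_tJ_t\Big|_1\le C\rho^{1/2}. \tag{11}$$

Let $Y=\sum_{t,i}y_{t,i}^2$ and $\Theta=\sum_{t,i}\theta_{t,i}^2$. Since $Y\le\sum_{t,i}(g_{t,i}^2+2e_{t,i}g_{t,i})$, Lemma 2 gives $|hY|_2\le C$. Since $\kappa(x_t)\le Chd$, Lemma 3 gives $|\Theta|_1\le C$.

The factor $r_{t,i}|y_{t,i}|$ is known before the sign of $y_{t,i}$ is revealed. Split that sign into $\theta_{t,i}$ and a martingale difference. Use Cauchy–Schwarz for the first part and Davis's inequality for the second. Hölder's inequality then gives
$$\Big|h\sum_{t,i}w_tr_{t,i}y_{t,i}\Big|_1\le C\big|h\,r_*\sqrt Y\,(1+\sqrt\Theta)\big|_1\le C\,|\sqrt h\,r_*|_4 . \tag{12}$$

It remains to bound $r_*$. Set $a_1=0$. Set $a_{t+1}=0$ if the server selects this coordinate in round $t$, and $a_{t+1}=a_t+g_t$ otherwise. Telescoping the worker residuals since the last selection gives $|\tilde e_t-a_t|\le2e_*$. Thus
$$r_*\le a_*+3e_*+K .$$
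The last bound in (5) first gives $|\sqrt h\,r_*|_4\le C$. Summing (10) and using (11)–(12), we obtain $h\sum_t|p_t|_2^2\le C$.

For whole vectors, top-$k$ satisfies $\|\tilde e_{t+1}\|^2\le(d/k)\|p_t\|^2$. Therefore
$$h^2\sum_t|a_t|_2^2\le2h^2\sum_t|\tilde e_t|_2^2+8h^2T|e_*|_2^2\le C\rho^{1/2}.$$
The first bound in (5) now improves our estimate to $|\sqrt h\,r_*|_4\le C\rho^{1/8}$. Since $\hat e_*\le r_*+e_*$, we get $R\le C\rho^{1/4}$. Equations (6) and (10)–(12) give $S\le C\rho^{1/8}$. Theorem 1 proves (i).

**Lower bound.** Take $F=0$ and $\gamma_t=1$. Let all entries of all worker gradients be independent uniform signs, so that $\kappa=0$. Then
$$x'_{T+1,j}-x_{1,j}=-\sqrt h\sum_{s\le T}c_sg_{s,j},$$
where $c_s\in[(1-\beta_1)/(1+\epsilon),\,1/\epsilon]$ depends only on the magnitudes $(|g_{t,j}|)_t$. Given these magnitudes, the nonzero signs are independent and fair. The displacement therefore has second moment at least $hT/C$ and fourth moment at most $C(hT)^2$. By the Paley–Zygmund inequality, its square exceeds $c\,hT$ with probability at least $c$, for some constant $c>0$.

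Choose $T=\lfloor\min\{1/h,\,cd/(2k)\}\rfloor$, which is positive when $d/k\ge2/c$. A protocol with $k$-sparse outputs moves at most $kT\le cd/2$ coordinates. Hence $\mathrm{dist}\ge c^2hT/2$, which proves (ii). ∎

### A.6 Proof of Theorem 3

Write $\operatorname{avg}X_t=\frac1T\sum_{t\le T}\mathbb EX_t$, and define
$$\Gamma=\operatorname{avg}\|\nabla F(x_t)\|^2,\qquad\mathcal A=\operatorname{avg}\langle\nabla F(x_t),D_{t-1}\nabla F(x_t)\rangle .$$
Contraction and bounded gradients bound all residuals and messages independently of $T$. Thus $\tilde x_t-x_t=\mathcal O(\eta)$, the matrices $D_t$ are bounded below, and $\Gamma=\mathcal O(\mathcal A)$.

Both $F$ and $\nabla F$ are Lipschitz. Apply smoothness to the step $-\eta D_{t-1}g_t$ in (7), and use Lipschitz continuity of $F$ for the remaining term. Taking expectations, summing, and using Lemma 1(iii) gives
$$\mathcal A\le\frac{\Delta}{\eta T}+\frac\eta2\sum_jL_j\operatorname{avg}\big[D_{t-1,j}^2\,g_{t,j}^2\big]+\mathcal O(\eta\sqrt\Gamma+h). \tag{13}$$
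In particular, $\Gamma=\mathcal O(\eta)$. Up to this point we have used only bounded residuals and $\eta\asymp T^{-1/2}$.

Let $w_t$ be either $1$ or $D_{t-1,j}^2$. These weights are bounded, are determined by earlier messages, and have total variation $\mathcal O(hT)$. We claim that
$$\operatorname{avg}\big[w_t(p_{t,j}^2-g_{t,j}^2)\big]=o(1). \tag{14}$$
In (3) or (10), the telescoping terms contribute $\mathcal O(h)$ by summation by parts. The terms $e_{t,j}g_{t,j}$ and $J_t$ have conditional means $\mathcal O(\|\nabla F(x_t)\|)$, so they contribute $\mathcal O(\sqrt\Gamma)$. The last term of (3) is zero. In the last term of (10), we may replace each sign by its conditional mean $\theta$. Lemma 3 then bounds its contribution by $\mathcal O(\sqrt{\Gamma+h})$. This proves (14).

We next use the standard logarithmic estimate [19]. With $v_t=V_{t,j}[p]$,
$$hD_{t,j}^2\,p_{t,j}^2\le1-\frac{\beta_2(v_{t-1}+\epsilon^2)}{v_t+\epsilon^2}\le\log\frac{v_t+\epsilon^2}{v_{t-1}+\epsilon^2}-\log\beta_2 .$$
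Since $hT\to\infty$ and $h\to0$, we get $\operatorname{avg}[D_{t,j}^2p_{t,j}^2]\le1+o(1)$. Replacing $D_t$ by $D_{t-1}$ costs $\mathcal O(h)$. Equations (13) and (14) now give
$$\mathcal A\le(1+o(1))\sqrt{2\Delta\|L\|_1/T}.$$
With $w_t=1$, (14) gives $\operatorname{avg}V_{t-1,j}[p]\le\operatorname{avg}p_{t,j}^2\le\sigma_j^2/n+o(1)$. By Cauchy–Schwarz and Jensen's inequality,
$$\big(\operatorname{avg}\|\nabla F(x_t)\|_1\big)^2\le\mathcal A\sum_j\operatorname{avg}D_{t-1,j}^{-1}\le\mathcal A\Big(\frac{\|\sigma\|_1}{\sqrt n}+d\epsilon+o(1)\Big).\qquad∎$$

### A.7 Proof of Theorem 4

Set
$$\bar D=(d^{-1/2}+\epsilon)^{-1},\qquad\alpha=\eta\bar D,\qquad\mu=(4(d-1)\alpha T)^{-1/2},\qquad X=4\alpha T\mu .$$
Start at zero and take the separable objective with
$$\nabla_1F(x)=\max\{-1,\min\{x^{(1)},1\}\},$$
$$\nabla_jF(x)=\min\{0,\;-\mu+(x^{(j)}-X)_+/d\}\qquad(j\ge2).$$
The noise is an independent uniform sign added to the first coordinate. We may take $L=(1,1/d,\dots,1/d)$ and $\sigma=(1,0,\dots,0)$. The initial gap is $(d-1)(\mu X+d\mu^2/2)=1+o(1)$. Thus Assumption 5 holds for large $T$, and (13) gives $\Gamma=\mathcal O(\alpha)$.

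**The step size.** All coordinates share one second moment $v_t$, so we treat $D_t$ as a scalar. Apply (3) and (6) with $\Pi=\operatorname{tr}$ on the whole vector:
$$d\,v_t=h\sum_{s\le t}\beta_2^{t-s}\big(\|g_s\|^2+2\langle e_s,g_s\rangle\big)+\mathcal O(h).$$
Here $\|g_s\|^2=1+\mathcal O(\|\nabla F(x_s)\|)$. Also, $\langle e_s,g_s\rangle$ is a bounded martingale difference plus $\mathcal O(\|\nabla F(x_s)\|)$. Hence
$$\operatorname{avg}|d\,v_{t-1}-1|=\mathcal O\big(\sqrt h+\sqrt\Gamma+(hT)^{-1}\big)=o(1).$$
The bounded ratio $\tau_t=D_{t-1}/\bar D$ therefore satisfies $\operatorname{avg}(\tau_t-1)^2\to0$.

**The flat coordinates.** With probability tending to one, $\sum_t\tau_t\le2T$. On this event, (7) gives, for all $j\ge2$ and $t\le T$,
$$x_{t,j}\le2\alpha\mu T+\mathcal O(\eta hT)=X/2+o(1)<X .$$
These coordinates contribute at least $(1-o(1))(d-1)\mu$ to $\operatorname{avg}\|\nabla F(x_t)\|_1$.

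**The noisy coordinate.** Let $\omega_t=\tilde x_{t,1}/\sqrt\alpha$ and $b_t=\nabla_1F(x_t)/\sqrt\alpha$, so that $\operatorname{avg}b_t^2=\mathcal O(1)$. In this paragraph, $g_{t,1}$ is the first coordinate of $g_t$. Taylor's formula and (7) give
$$\cos\omega_{t+1}-\cos\omega_t=\sqrt\alpha\,\tau_tg_{t,1}\sin\omega_t-\frac\alpha2\tau_t^2g_{t,1}^2\cos\omega_t+\mathcal O\big(\alpha^{3/2}+\sqrt\alpha\,|D_t-D_{t-1}|\big).$$
We have $\mathbb E_tg_{t,1}=\sqrt\alpha\,b_t$ and $\mathbb E_tg_{t,1}^2=1+\alpha b_t^2$. Take expectations, sum, and divide by $\alpha T$. The boundary and remainder terms vanish because $\alpha T\to\infty$ and $h/\sqrt\alpha\to0$. Cauchy–Schwarz lets us replace $\tau_t$ by $1$. We obtain
$$\operatorname{avg}[b_t\sin\omega_t]=\tfrac12\operatorname{avg}\cos\omega_t+o(1).$$
For small $\alpha$,
$$\cos\omega_t\ge1-\min\{|\omega_t|,2\}\ge1-|b_t|-\mathcal O(\sqrt\alpha).$$
It follows that $\operatorname{avg}|b_t|\ge\frac13-o(1)$.

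Adding the two contributions,
$$\operatorname{avg}\|\nabla F(x_t)\|_1\ge(1-o(1))\Big(\frac{\sqrt\alpha}3+\frac12\sqrt{\frac{d-1}{\alpha T}}\Big).$$
Squaring and using $(a+a')^2\ge4aa'$ proves the theorem. ∎
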